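# Quasi-Bayesian Estimation and Inference with Unknown Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage estimators for strategic reports first estimate agents' beliefs and then fit their preferences. This paper shows when beliefs can be left unknown. Utility is the sum of an observed $J$-dimensional shifter and an independent taste vector. The rule mapping utilities to reports is only required to be unchanged when utilities are rescaled, which allows heterogeneous and mistaken beliefs. If the shifter has an everywhere positive density, the taste distribution has the same nonparametric identified set whether or not the rule is known. With normal tastes and any open set of shifter values, the model is identified with an unknown rule if and only if it is identified with a known one. In that case, if the shifter's density is bounded above and below on a bounded convex support, moment conditions linear in the parameters give a root-$n$ quasi-Bayesian estimator and valid credible intervals. Its variance decreases to the semiparametric bound as moments are added. Conversely, the efficient information is zero if the shifter lies in a compact null set with connected complement. The estimator extends to endogenous regressors with normal first-stage errors, under rate conditions on the first stage.

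*Key words:* beliefs, control function, multinomial probit, school choice, semiparametric efficiency.

## 1. Introduction

Structural discrete choice models are often estimated in two stages. Liu and Yu (2024) justify procedures in which a frequentist estimate is plugged into a second-stage posterior, whose mean is then bootstrapped. They give two motivating examples. In Petrin and Train (2010), the first stage estimates a control function. In Agarwal and Somaini (2018), it estimates the admission probabilities that applicants to schools are assumed to believe.

The second example raises a problem that resampling cannot solve. Admission probabilities can be estimated from the data, but applicants may believe something else. Kapor, Neilson and Zimmerman (2020) find that their beliefs are heterogeneous and often wrong. A family that does not apply to a good school may dislike it, or may think admission hopeless. If the first stage misdescribes beliefs, the second stage attributes the error to preferences.

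To make the problem precise, let $U=X+\varepsilon\in\mathbb R^J$ collect utilities relative to a baseline alternative. The shifter $X$ is observed, and the taste vector $\varepsilon\sim F$ is independent of it. The agent submits report $a$ with probability $h_a(U)$. The *decision rule* $h$ summarizes the mechanism, the distribution of beliefs and the agents' sophistication. The data reveal

$$p_a(x)=\int h_a(x+e)\,dF(e).\tag{1.1}$$

Both factors of this convolution are unknown. Can $F$ be identified without a model of beliefs? Can it be estimated at the parametric rate?

The answers rest on one restriction. Whatever an expected utility maximizer believes, multiplying all her utilities by a positive number does not change her report. Hence $h(tu)=h(u)$ for $t>0$. The results are as follows.

1. **Nonparametric tastes.** If $X$ has an everywhere positive density, knowing $h$ does not shrink the identified set for $F$. For bounded tastes, identification with a known rule carries over to an unknown rule on a larger, but bounded, range of $X$ (Theorem 2.1). Under a cone condition and a known density of $X$, every moment of a bounded taste vector is root-$n$ estimable (Theorem 2.2).

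2. **Normal tastes.** The report probabilities solve a differential equation that is free of $h$ and linear in the mean and covariance of tastes. On any open set, this equation identifies those parameters exactly when they would be identified with $h$ known (Theorem 2.3).

3. **Inference.** For an identified normal model with a regular design density, the equation gives a quasi-posterior with valid credible intervals. It also contains all the first-order information in the model (Theorem 2.4).

4. **A converse.** On a thin support of $X$, the efficient information is zero (Theorem 2.5).

The last result limits the others in practice. Distances from a home to $J\ge4$ schools form a thin set. If distance is the only variable excluded from the rule, regular estimation requires further restrictions on behavior.

Section 3 applies the method to the Petrin–Train model, where the control function supplies the $J$-dimensional variation. Given the first-step estimates, no choice probability is computed or simulated, and no bootstrap is needed.

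### 1.1 Related Literature

The closest identification result is that of Agarwal and Somaini (2018). They recover $F$ from a special regressor by deconvolution, taking as known the cones of utility vectors that lead to each report. Other work specifies a few behavioral types (Calsamiglia, Fu and Güell, 2020), elicits beliefs (Kapor, Neilson and Zimmerman, 2020), or imposes stability of the matching (Fack, Grenet and He, 2019). He (2017) and Hwang (2016) derive inequalities from weak behavioral restrictions. I am not aware of earlier point identification or efficiency results when the rule is an arbitrary scale-invariant function.

Kashaev (2018) is closest in method. He identifies an unrestricted outcome function together with a normal latent index, whose components have independent standard normal errors and are multiplied by observed covariates. Here scale invariance takes the place of those covariates, the covariance matrix is unknown, and normality can be dropped. Abaluck and Adams-Prassl (2021) and Kristensen and Zhu (2026) obtain identification within specific models of attention. Recent probit estimators, including Ding et al. (2024), Frazier, Loaiza-Maya and Nibbering (2026) and Lee et al. (2026), take the rule as known.

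Several tools are borrowed. Equation (2.1) is a cross-relation of the kind used in blind deconvolution (Xu et al., 1995); Delbracio et al. (2012) similarly recover a blur kernel from images at two scales. Inverse density weighting follows Lewbel (2000). Equation (2.4) is the classical equation for self-similar solutions of the heat equation, and using it to remove $h$ is an instance of functional differencing (Bonhomme, 2012). Lemma B.3 adapts the Runge approximation argument of Lax (1956) and Malgrange (1956). The inference uses ideas from Newey (1994), Chernozhukov and Hong (2003) and Chernozhukov et al. (2018).

### 1.2 Organization

Section 2 states the general results, Section 3 treats endogenous regressors, and Section 4 concludes. Appendix A proves the theorems and Appendix B the lemmas. The paper is theoretical and reports no simulations. All limits are for fixed $J$ and a fixed data distribution.

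### 1.3 Notations

The sample average is $\mathbb P_n$, and $B_R$ is the closed ball of radius $R$ about the origin. The Hessian is $\nabla^2$. Differential operators act on vector functions componentwise, in the sense of distributions where necessary. A function $g$ is *homogeneous* if $g(tu)=g(u)$ for all $t>0$. The Sobolev space of functions with two square-integrable derivatives is $H^2$.

## 2. Main Theoretical Results

The data are i.i.d. copies of $(C,X)$, where $C\in\{0,\dots,A\}$ is the report. Write

$$Y=(1\{C=a\})_{a=1}^A,\qquad h=(h_a)_{a=1}^A,\qquad p=(p_a)_{a=1}^A.$$

A *rule* is a measurable homogeneous $h$ with $h_a\ge0$ and $h_0:=1-\sum_{a\ge1}h_a\ge0$. This section conditions on an observed type, such as a priority class or a demographic cell. Both $F$ and $h$ may vary freely across types.

### 2.1 Assumptions and Discussions

Only the first assumption is maintained throughout the section.

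**Assumption 2.1 (Scale Invariance).** $U=X+\varepsilon$, where $\varepsilon\sim F$ is independent of $X$, and $\Pr(C=a\mid X,\varepsilon)=h_a(U)$ for some rule $h$.

**Assumption 2.2 (Cone).** For some set $\mathcal A$ of reports and some closed convex cone $\mathcal K$ containing no line, $h_{\mathcal A}=\sum_{a\in\mathcal A}h_a$ vanishes outside $\mathcal K$ and is not almost everywhere zero.

**Assumption 2.3 (Normality).** $F=N(m_0,\Sigma_0)$ with $\Sigma_0$ positive definite, and every report has positive probability. The parameter is $\theta=(m,\Sigma)$.

**Assumption 2.4 (Design).** $X$ takes values in a bounded open convex set $D$. Its density $f$ is bounded and bounded away from zero on $D$.

**Assumption 2.5 (Prior).** The prior density $\pi$ is bounded, and is continuous and positive at $\theta_0$.

To interpret Assumption 2.1, suppose an agent believes that report $a$ yields the $J$ alternatives with probabilities $\ell_a\in\mathbb R^J$. She maximizes $\ell_a^\top U$ and breaks ties at random. The assumption holds whenever the law of $(\ell_a)_a$ given $(X,\varepsilon)$ depends only on $U/|U|$. Beliefs may thus be wrong, heterogeneous, and correlated with the agent's ranking of the alternatives. The mechanism need not be known.

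Independent latent choice sets, an unknown share of truthful agents and independent misclassification are also allowed. The assumption excludes beliefs that depend directly on $X$. It also excludes behavior that depends on the size of the stakes, such as costly search.

Assumption 2.2 holds for a common belief whose lotteries have a convex hull with nonempty interior: take the normal cone at a vertex. It also holds under arbitrary beliefs if some agents list all $J$ schools, and do so only when all are acceptable. Then $\mathcal K$ is the positive orthant.

Call $h$ **nondegenerate** if the only symmetric matrix $\Delta$ with $\operatorname{tr}(\Delta\nabla^2h)=0$ is $\Delta=0$. By Lemma B.1, this holds under Assumption 2.2. It also holds with latent choice sets in which every pair of alternatives is sometimes available together. Mixing any rule with a nondegenerate one gives a nondegenerate rule for all but finitely many weights.

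### 2.2 Identification without Beliefs

Say that $h$ *separates at $(\rho,R)$* if distinct laws on $B_\rho$ give functions (1.1) that are not almost everywhere equal on $B_R$. This is identification of bounded tastes when the rule is known.

**Theorem 2.1 (Nonparametric Identification).** *Let Assumption 2.1 hold and let $X$ have a density.*

*(i) If the density is positive on $\mathbb R^J$, then $h$ is identified almost everywhere. The identified set for $F$ is the same whether $h$ is known or unknown.*

*(ii) Suppose tastes are known to lie in $B_\rho$, the true rule separates at $(\rho,R)$, and the density is positive on $B_{R'}$ for some $R'>2R+\rho$. Then $F$ is identified with $h$ unknown. Specifically, take $\alpha\in(0,1/2)$ with $(R+(1-\alpha)\rho)/\alpha<R'$. Then $F$ is the only law $G$ on $B_\rho$ that solves*

$$\int\left[p\Big(\frac{x+(1-\alpha)e}{\alpha}\Big)-p\Big(\frac{x+\alpha e}{1-\alpha}\Big)\right]dG(e)=0\quad\text{for a.e. }x\in B_R.\tag{2.1}$$

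Part (i) uses extreme values of $X$. Part (ii) does not, and its equation is linear in the unknown law. Under the cone condition there is also an explicit estimator.

Choose $c>0$ small enough that

$$\mathcal V=\{\nu:|\nu|=1,\ \nu^\top u>c|u|\text{ for all }u\in\mathcal K\setminus\{0\}\}$$

is nonempty. Let $\chi_0$ be smooth, equal to one on $[-\rho,\rho]$ and zero outside $[-2\rho,2\rho]$. Put $\chi_k(s)=(-s)^k\chi_0(s)$.

**Theorem 2.2 (Moments of Tastes).** *Let Assumptions 2.1 and 2.2 hold with $|\varepsilon|\le\rho$. Let $X$ have a density $f$ bounded away from zero on $B_R$, where $R=\rho(1+3/c)$. For $\nu\in\mathcal V$ and $k\ge1$,*

$$E(\nu^\top\varepsilon)^k=\frac{E\big[1\{C\in\mathcal A\}\,\chi_k^{(J)}(\nu^\top X)/f(X)\big]}{E\big[1\{C\in\mathcal A\}\,\chi_0^{(J)}(\nu^\top X)/f(X)\big]},\tag{2.2}$$

*and $h$ separates at $(\rho,R)$. If $f$, $\rho$, $\mathcal A$ and $\mathcal K$ are known, sample analogs give root-$n$ jointly asymptotically normal estimators of any finite collection of mixed moments of $F$.*

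Applications usually assume normal tastes, and then no large support is needed. Define an operator and its adjoint by

$$L_\theta\, g=\operatorname{tr}(\Sigma\nabla^2g)+(x+m)^\top\nabla g,\qquad L^*_\theta\psi=\operatorname{tr}(\Sigma\nabla^2\psi)-(x+m)^\top\nabla\psi-J\psi.\tag{2.3}$$

Both are affine in $\theta$.

**Theorem 2.3 (Normal Tastes).** *Under Assumptions 2.1 and 2.3,*

$$L_{\theta_0}\,p=0\quad\text{on }\mathbb R^J.\tag{2.4}$$

*If the support of $X$ contains a nonempty open set $D$, the following are equivalent:*

*(a) $h$ is nondegenerate;*

*(b) $\theta_0$ is the only pair $(m,\Sigma)$, with $\Sigma$ symmetric, for which $L_\theta p=0$ on $D$;*

*(c) $\theta_0$ is identified when $h$ is unknown;*

*(d) $\theta_0$ is identified when $h$ is known.*

*When they hold, $h$ is also identified almost everywhere.*

**Remark 2.1.** The shifter may have unknown coefficients. Suppose $U=TX-d(w)+\varepsilon$, where $T$ is unknown and nonsingular and $d(w)$ is the vector of distances from neighborhood $w$. Let $T$ and the normal law of $\varepsilon$ be common across neighborhoods. If each $h(\cdot,w)$ is nondegenerate, so is $u\mapsto h(Tu,w)$. When $X$ varies in an open set within each neighborhood, Theorem 2.3 identifies $T^{-1}(m_0-d(w))$ and $T^{-1}\Sigma_0T^{-\top}$. Any $J+1$ affinely independent distance vectors then identify $T$, and hence $\theta_0$.

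### 2.3 Large Sample Behaviors of Quasi-Posteriors

Let $\widehat p$ be the least squares fit of $Y$ on polynomials in $X$ of degree at most $\lceil\log n\rceil$. Choose linearly independent $\psi_1,\psi_2,\ldots\in C_c^\infty(D;\mathbb R^A)$ whose span is dense in that space for the $H^2$ norm. Define

$$\widehat g_l(\theta)=\int_D(L_\theta^*\psi_l)^\top\widehat p\,dx,\qquad l=1,\dots,K.$$

These moments are affine in $\theta$, so a preliminary estimator $\bar\theta=\arg\min|\widehat g(\theta)|^2$ is available in closed form. With $b$ any basis of the polynomials used, put

$$\widehat a_l(x)=\Big[\int_D(L^*_{\bar\theta}\psi_l)\,b^\top\Big](\mathbb P_nbb^\top)^{-1}b(x),\qquad\widehat\xi_l=\widehat a_l(X)^\top(Y-\widehat p(X)),\qquad\widehat\Omega=\mathbb P_n\widehat\xi\,\widehat\xi^\top.$$

The quasi-posterior is

$$\Pi_n(d\theta)\propto\exp\Big\{-\frac n2\,\widehat g(\theta)^\top\widehat\Omega^{-1}\widehat g(\theta)\Big\}\pi(\theta)\,d\theta.\tag{2.5}$$

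It is a Gaussian kernel times the prior. Denote its mean by $\widetilde\theta_n$.

The nuisance scores are those for the law of $X$ and those of the paths $(1-t)h+t\tilde h$, where $\tilde h$ is any rule. The efficient information $I_0$ is the variance of the score for $\theta$ after removing its projection on their closed linear span. When $I_0$ is nonsingular, $I_0^{-1}$ is the variance bound for regular estimators (van der Vaart, 1998, Chapter 25).

**Theorem 2.4 (Inference and Efficiency).** *Let Assumptions 2.1 and 2.3–2.5 hold and let $h$ be nondegenerate. For each sufficiently large fixed $K$, there is a positive definite $V_K$ such that:*

*(i) $\sqrt n(\widetilde\theta_n-\theta_0)\Rightarrow N(0,V_K)$;*

*(ii) the quasi-posterior law of $\sqrt n(\theta-\widetilde\theta_n)$ converges to $N(0,V_K)$ in total variation, in probability;*

*(iii) equal-tailed credible intervals for each coordinate have their nominal asymptotic coverage.*

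*Moreover, $I_0$ is nonsingular and $V_K$ decreases to $I_0^{-1}$ as $K\to\infty$.*

Neither $h$ nor $f$ has to be smooth or known. The last statement says that the model has no restriction beyond (2.4) that improves first-order precision.

**Theorem 2.5 (Thin Supports).** *Let Assumptions 2.1 and 2.3 hold. Suppose $X$ lies in a compact Lebesgue-null set whose complement has no bounded component. Then $I_0=0$.*

This covers finite supports when $J\ge2$. It also covers Lipschitz images of compact planar sets when $J\ge4$, since a closed set of zero $(J-1)$-dimensional measure does not disconnect $\mathbb R^J$. For rules bounded away from zero, the paths above are two-sided, and zero information excludes regular root-$n$ estimators (Chamberlain, 1986).

## 3. The Petrin–Train Model

Let $X^e\in\mathbb R^J$ be the endogenous regressors, such as prices. Let $Z$ collect the instruments and a matrix $X^o$ of exogenous regressors. In differences from the baseline alternative, the model studied by Liu and Yu (2024) is

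$$X^e=\zeta_0(Z)+v,\qquad U=\beta X^e+X^o\delta+\lambda v+\epsilon.$$

Put $M(Z)=(\zeta_0(Z),X^o)$. The usual model has agents choose the largest utility. Here the rule is unknown and may depend on $Z$.

**Assumption 3.1.** The data are i.i.d. The variables $Z$, $v$ and $\epsilon$ are independent. Both errors are centered normal with nonsingular covariances, and $\Lambda_0=\operatorname{Var}(v)$. Also $\beta+\lambda\ne0$, $M$ is bounded, and $E[M^\top M]$ is nonsingular.

**Assumption 3.2.** $\Pr(C=a\mid Z,v,\epsilon)=h_a(U,Z)$. For almost every $z$, $h(\cdot,z)$ is a nondegenerate rule under which every report has positive probability.

Dividing by $\beta+\lambda$ gives

$$\frac U{\beta+\lambda}=v+M(Z)\gamma_0+\eta,\qquad\gamma_0=\frac{(\beta,\delta^\top)^\top}{\beta+\lambda},\qquad\eta\sim N(0,\Sigma_0).$$

The rule absorbs the divisor, including its sign, and $v$ plays the role of the shifter. The parameter is now $\theta=(\gamma,\Sigma)$. When $\beta\neq0$, it determines the willingness-to-pay ratios $\delta/\beta$.

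Let $\phi_\Lambda$ be the $N(0,\Lambda)$ density. Choose $\mathbb R^A$-valued functions $q_l(v,Z)$ that are polynomials in $v$ with bounded coefficients. They should be linearly independent and have dense span in $L^2$ of the law of $(v,Z)$. For a candidate value $s$ of $\zeta_0(Z)$, define

$$g_l(s,\Lambda,\theta)=Y^\top\left[\frac{L^*_{(m,\Sigma)}\{q_l(\cdot,Z)\phi_\Lambda\}}{\phi_\Lambda}\right](X^e-s),\qquad m=(s,X^o)\gamma.$$

For example, a constant $q_l$ gives the restriction

$$E\Big[1\{C=a\}\big\{v^\top\Lambda_0^{-1}\Sigma_0\Lambda_0^{-1}v-\operatorname{tr}(\Sigma_0\Lambda_0^{-1})+(v+M\gamma_0)^\top\Lambda_0^{-1}v-J\big\}\,\Big|\,Z\Big]=0.$$

Each $g_l$ is affine in $\theta$. Let $W(s,\Lambda)$ denote its intercept or any one of its slopes. Put $\omega(Z)=E[\nabla_sW\mid Z]$ and $\Gamma=E\nabla_\Lambda W$, both evaluated at $(\zeta_0(Z),\Lambda_0)$.

Split the sample into a fixed number of equal folds. For each fold, compute $\widehat\zeta,\widehat\Lambda,\widehat\omega,\widehat\Gamma$ on its complement. With $\widehat v=X^e-\widehat\zeta(Z)$, replace each coefficient $W$ by

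$$\widehat W=W(\widehat\zeta(Z),\widehat\Lambda)+\widehat\omega(Z)^\top\widehat v+\operatorname{tr}\{\widehat\Gamma(\widehat v\widehat v^\top-\widehat\Lambda)\}.$$

Let $\widehat g(\theta)$ be the sample mean of the first $K$ corrected moments. Let $\widehat\Omega$ be their sample second moment at $\bar\theta=\arg\min|\widehat g|^2$, and form (2.5).

**Assumption 3.3.** For each fold and each coefficient:

- $\widehat\zeta$ and $\widehat\omega$ are bounded by a constant with probability tending to one;
- $\|\widehat\zeta-\zeta_0\|_{L^2}+|\widehat\Lambda-\Lambda_0|+|\widehat\Gamma-\Gamma|=o_P(n^{-1/4})$;
- $\|\widehat\omega-\bar\omega\|_{L^2}=o_P(1)$ for some fixed bounded $\bar\omega$;
- $\int(\widehat\omega-\omega)^\top(\widehat\zeta-\zeta_0)\,dP_Z=o_P(n^{-1/2})$.

For a nonparametric first stage, the last condition follows from the usual product of rates with $\bar\omega=\omega$. This implicitly restricts how $h$ varies with $Z$. For a linear first stage with bounded regressors, $\bar\omega$ can be the linear projection of $\omega$ on those regressors, and no such restriction arises.

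**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, $\theta_0$ is identified. If Assumptions 2.5 and 3.3 also hold, conclusions (i)–(iii) of Theorem 2.4 hold for each sufficiently large fixed $K$.*

**Remark 3.1.** The theorem allows endogenous prices together with unobserved choice sets or strategic reports. It does not assert efficiency. If agents are known to choose the largest utility, a likelihood method can use that knowledge and may be more precise.

## 4. Conclusion

Scale invariance separates preferences from beliefs when an observed variable moves utilities in every direction and does not otherwise affect behavior. With normal tastes, ignorance of the rule then costs nothing in identification. Under a regular design, linear moment conditions come arbitrarily close to the efficiency bound. On the thin supports of Theorem 2.5 the information vanishes. Finite-sample performance, particularly with many alternatives or nearly degenerate rules, remains to be studied.

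## Appendix A: Proofs of Main Results

**Proof of Theorem 2.1.** (i) By homogeneity, $p(tx)=Eh(x+\varepsilon/t)$. Translation is continuous in $L^1_{\rm loc}$, so dominated convergence gives $p(t\,\cdot)\to h$ in $L^1_{\rm loc}$ as $t\to\infty$. Every observationally equivalent pair $(G,\tilde h)$ therefore has $\tilde h=h$ almost everywhere. By Fubini's theorem, $(G,h)$ is then observationally equivalent too.

(ii) The required $\alpha$ exists because $(R+(1-\alpha)\rho)/\alpha\to2R+\rho$ as $\alpha\to1/2$. All arguments of $p$ in (2.1) lie in $B_{R'}$. By Fubini's theorem, changing $p$ on a null set does not affect the equation, so the data determine it.

Let $\varepsilon'\sim G$ be independent of $\varepsilon$. By homogeneity, the left side of (2.1) equals

$$Eh\big(x+\alpha\varepsilon+(1-\alpha)\varepsilon'\big)-Eh\big(x+(1-\alpha)\varepsilon+\alpha\varepsilon'\big).$$

This vanishes if $G=F$. The same calculation for any observationally equivalent pair $(G,\tilde h)$ shows that its $G$ solves (2.1). It remains to prove uniqueness.

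Suppose $G$ solves (2.1). Both convex combinations above lie in $B_\rho$, so separation implies that they have the same law. Their characteristic functions give

$$\varphi_F(\alpha t)\,\varphi_G((1-\alpha)t)=\varphi_F((1-\alpha)t)\,\varphi_G(\alpha t).$$

Near zero, the ratio $r=\varphi_G/\varphi_F$ thus satisfies $r(t)=r(\kappa t)$, where $\kappa=\alpha/(1-\alpha)<1$. Iterating gives $r(t)=r(0)=1$. Characteristic functions of compactly supported laws are entire, so $G=F$. ∎

**Proof of Theorem 2.2.** Let $S=\int1\{\nu^\top u\le1\}h_{\mathcal A}(u)\,du$. It is finite because $\mathcal K\cap\{\nu^\top u\le1\}$ is bounded. It is positive by Assumption 2.2 and homogeneity. Scaling gives

$$\int1\{\nu^\top u\le r\}h_{\mathcal A}(u)\,du=Sr^J,\qquad r\ge0.$$

For $|e|\le\rho$, a change of variables and repeated integration by parts yield

$$\int\chi_k^{(J)}(\nu^\top x)\,h_{\mathcal A}(x+e)\,dx=JS\int_0^\infty\chi_k^{(J)}(r-\nu^\top e)\,r^{J-1}dr=(-1)^JJ!\,S\,(\nu^\top e)^k.$$

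Where the first integrand is nonzero, $x+e\in\mathcal K$ and $\nu^\top(x+e)\le3\rho$, so $|x|\le R$. Integrating over $F$ shows that the numerator of (2.2) is $(-1)^JJ!\,S\,E(\nu^\top\varepsilon)^k$. The case $k=0$ gives the denominator and proves (2.2).

The set $\mathcal V$ is open in the unit sphere. Hence the coefficients of the degree-$k$ form $\nu\mapsto E(\nu^\top\varepsilon)^k$ are linear combinations of its values at finitely many points of $\mathcal V$. Thus $p$ on $B_R$ determines all moments of $F$. These determine a law on $B_\rho$, which proves separation. The variables in (2.2) are bounded, so the central limit theorem and the delta method give the last claim. ∎

**Proof of Theorem 2.3.** Let $\eta\sim N(0,\Sigma_0)$. For bounded homogeneous $g$, write $\mathcal Gg(x)=Eg(x+m_0+\eta)$. The function $Q(y,t)=Eg(y+\sqrt t\,\eta)$ satisfies

$$\partial_tQ=\tfrac12\operatorname{tr}(\Sigma_0\nabla^2Q),\qquad Q(y,t)=Q(y/\sqrt t,1).$$

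The second identity gives $\partial_tQ=-\tfrac12y^\top\nabla Q$ at $t=1$. Therefore

$$L_{\theta_0}\mathcal Gg=0.\tag{A.1}$$

Since $p=\mathcal Gh$, this proves (2.4). As the Gaussian convolution of a bounded function, $p$ extends to an entire function.

*(a) implies (b).* Suppose $L_\theta p=0$ on $D$, and write $\theta-\theta_0=(d,\Delta)$. Subtracting (2.4) gives

$$\operatorname{tr}(\Delta\nabla^2p)+d^\top\nabla p=0\tag{A.2}$$

on $D$, and hence everywhere by analyticity. Gaussian convolution is injective on tempered distributions, because its Fourier multiplier has no zeros. So $\operatorname{tr}(\Delta\nabla^2h)+d^\top\nabla h=0$.

Under $u\mapsto tu$ the two terms scale as $t^{-2}$ and $t^{-1}$, so each vanishes. Nondegeneracy gives $\Delta=0$. Differentiating $d^\top\nabla h=0$ along $d$ gives $\operatorname{tr}(dd^\top\nabla^2h)=0$, so $d=0$.

*(b) implies (c).* An observationally equivalent pair $(\theta,\tilde h)$ has the same continuous report probabilities on $D$. Applying (2.4) to that pair gives $L_\theta p=0$ on $D$, so $\theta=\theta_0$. Analyticity and injectivity then give $\tilde h=h$ almost everywhere.

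*(c) implies (d)* is immediate.

*(d) implies (a).* Suppose $\operatorname{tr}(\Delta\nabla^2h)=0$ with $\Delta\ne0$. For small $|t|$, let $p^t$ be generated by $h$ and $N(m_0,\Sigma_0+t\Delta)$. Then $\partial_tp^t=\frac12\operatorname{tr}(\Delta\nabla^2p^t)=0$. So $\theta_0$ is not identified even with $h$ known. ∎

The remaining proofs use the fact that $L^*_\theta$ is injective on Schwartz functions when $\Sigma$ is positive definite. Indeed, integration by parts gives

$$\int\psi\,L_\theta^*\psi=-\int\nabla\psi^\top\Sigma\nabla\psi-\frac J2\int\psi^2.\tag{A.3}$$

Also put $\Xi(x)=\operatorname{Var}(Y\mid X=x)$. Under Assumption 2.3, each $p_a$, including $p_0$, is continuous and strictly positive. Hence $\Xi$ is uniformly positive definite on compact sets.

**Proof of Theorem 2.4.** *Step 1: the limit distribution.* Let $g_l(\theta)=\int_D(L_\theta^*\psi_l)^\top p=\int_D\psi_l^\top L_\theta p$. Then $g_l(\theta_0)=0$. Let $G_K$ be the Jacobian of $(g_l)_{l\le K}$.

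The kernels of $G_K$ form a decreasing sequence of finite-dimensional spaces. A vector in all of them satisfies (A.2) on $D$, and so is zero. Thus $G_K$ has full column rank for large $K$.

By Lemma B.2, the Jacobian of $\widehat g$ converges to $G_K$, and

$$\widehat g_l(\theta_0)=\mathbb P_n\xi_l+o_P(n^{-1/2}),\qquad\xi_l=\frac{(L_{\theta_0}^*\psi_l)(X)^\top(Y-p(X))}{f(X)}.$$

The matrix $\Omega_K=E\xi\xi^\top$ is positive definite, by (A.3) and linear independence of the $\psi_l$. It follows that $\bar\theta$ is consistent. Since $L_\theta^*$ is affine in $\theta$, Lemma B.2 also gives $\widehat\Omega\to_P\Omega_K$. Lemma B.4 now proves (i)–(iii), with $V_K=(G_K^\top\Omega_K^{-1}G_K)^{-1}$.

*Step 2: the nuisance scores.* Consider the Hilbert space

$$\mathcal H=\{a(X)^\top(Y-p(X)):a\in L^2(P_X;\mathbb R^A)\}.$$

Scores for the law of $X$ are orthogonal to $\mathcal H$. The score for $\theta$ is $\dot\ell=\dot p^\top\Xi^{-1}(Y-p)$, where $\dot p=\partial_\theta p$ with $h$ fixed. Its coordinates lie in $\mathcal H$.

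The path toward $\tilde h$ has score $\{\mathcal G(\tilde h-h)\}^\top\Xi^{-1}(Y-p)$. Every bounded homogeneous $\mathbb R^A$-valued function is a multiple of a difference of two rules, as one sees by perturbing the uniform rule. Therefore $a^\top(Y-p)$ is orthogonal to all nuisance scores exactly when

$$\int a_j\,\mathcal Gg\,dP_X=0\quad\text{for all }j\text{ and all bounded homogeneous scalar }g.\tag{A.4}$$

Call this subspace $\mathcal H_0$. The efficient score is the projection of $\dot\ell$ on $\mathcal H_0$.

*Step 3: the $\xi_l$ span $\mathcal H_0$.* By (A.1), each $\xi_l$ lies in $\mathcal H_0$. Conversely, let $a$ satisfy (A.4). Lemma B.3 gives $af=L_{\theta_0}^*\psi$ for some $\psi\in H^2(\mathbb R^J;\mathbb R^A)$ that vanishes outside $\overline D$.

Since $D$ is convex, shrinking the support of $\psi$ toward an interior point and mollifying approximates $\psi$ in $H^2$ by elements of $C_c^\infty(D;\mathbb R^A)$. The operator $L^*_{\theta_0}:H^2(D)\to L^2(D)$ is bounded. Hence the span of the $\xi_l$ is dense in $\mathcal H_0$.

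*Step 4: the bound.* Let $p_\theta$ denote the report probabilities at $(\theta,h)$. Differentiating $\int(L_\theta^*\psi_l)^\top p_\theta=0$ at $\theta_0$ gives $G_K=-E\xi\dot\ell^\top$. So $V_K^{-1}$ is the variance of the projection of $\dot\ell$ on $\xi_1,\dots,\xi_K$. By Step 3 it increases to $I_0$, which is therefore nonsingular. ∎

**Proof of Theorem 2.5.** Step 2 above uses only Assumptions 2.1 and 2.3 and compactness of the support. If $a$ satisfies (A.4), Lemma B.3 gives $a_j\,dP_X=L^*_{\theta_0}\psi$ for an integrable $\psi$ that vanishes outside a null set. Thus $\psi=0$, and $a_j=0$ almost surely. Hence $\mathcal H_0=\{0\}$ and $I_0=0$. ∎

**Proof of Theorem 3.1.** The first stage identifies $\zeta_0$ and $\Lambda_0$. Let $p(v,Z)=E[Y\mid v,Z]$. Its derivatives in $v$ are bounded uniformly in $Z$. Integration by parts gives

$$Eg_l(\zeta_0(Z),\Lambda_0,\theta)=E\big[q_l^\top L_{(M\gamma,\Sigma)}\,p\big].$$

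This vanishes at $\theta_0$, by (2.4) applied conditionally on $Z$. Suppose it vanishes at $\theta$ for every $l$. Then $L_{(M\gamma,\Sigma)}p=0$ almost surely, and Theorem 2.3 gives $\Sigma=\Sigma_0$ and $M(\gamma-\gamma_0)=0$. So $\theta=\theta_0$. This proves identification. As in Step 1, it also gives a Jacobian of full rank for large $K$.

Now fix a fold and condition on its complement. Put $e=\widehat\zeta-\zeta_0$ and $H=\widehat\Lambda-\Lambda_0$. For bounded $s$ and $\Lambda$ near $\Lambda_0$, the coefficient $W$ and its first two derivatives are bounded by a polynomial in $|v|$. Since $v$ is independent of $Z$, Taylor's theorem gives

$$E\,W(\widehat\zeta,\widehat\Lambda)-E\,W(\zeta_0,\Lambda_0)=E[\omega^\top e]+\operatorname{tr}(\Gamma H)+O(\|e\|_{L^2}^2+|H|^2).$$

Moreover, $E[\widehat\omega^\top\widehat v]=-E[\widehat\omega^\top e]$ and $E[\widehat v\widehat v^\top]-\widehat\Lambda=E[ee^\top]-H$. The conditional bias of $\widehat W$ is therefore

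$$E[(\omega-\widehat\omega)^\top e]+\operatorname{tr}\{(\Gamma-\widehat\Gamma)H\}+O_P(\|e\|^2_{L^2}+|H|^2)=o_P(n^{-1/2}).$$

The same bounds show that $\widehat W$ converges, in conditional $L^2$, to

$$W^\circ=W(\zeta_0,\Lambda_0)+\bar\omega^\top v+\operatorname{tr}\{\Gamma(vv^\top-\Lambda_0)\}.$$

The Chebyshev and Markov inequalities on each fold give $\mathbb P_n(\widehat W-W^\circ)=o_P(n^{-1/2})$ and $\mathbb P_n(\widehat W-W^\circ)^2=o_P(1)$. Hence the Jacobian converges, $\sqrt n\,\widehat g(\theta_0)\Rightarrow N(0,\Omega)$ and $\widehat\Omega\to_P\Omega$. Here $\Omega$ is the variance at $\theta_0$ of the moments with coefficients $W^\circ$.

Finally, suppose $c^\top\Omega c=0$. The correction terms depend only on $(v,Z)$, and $\operatorname{Var}(Y\mid v,Z)$ is positive definite. So $L^*_{(M\gamma_0,\Sigma_0)}\{\sum_lc_lq_l\phi_{\Lambda_0}\}=0$ almost surely. By (A.3) and linear independence, $c=0$. Lemma B.4 applies. ∎

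## Appendix B: Proofs of Technical Lemmas

**Lemma B.1.** *A rule is nondegenerate in each of the following cases.*

*(i) It satisfies Assumption 2.2.*

*(ii) It selects the best alternative from an independent random subset of $\{0,\dots,J\}$ that contains each pair with positive probability.*

*(iii) It equals $(1-t)h^0+th^1$, where $h^1$ is nondegenerate and $t\in[0,1]$ avoids a finite set depending on $h^0$ and $h^1$.*

*Proof.* In (i) and (ii), suppose $\operatorname{tr}(\Delta\nabla^2h)=0$. The same equation then holds for $h_0$.

(i) Let $z$ lie in the interior of the dual cone of $\mathcal K$. Then $e^{-z^\top u}$ decays exponentially on $\mathcal K$. Testing the equation against smooth cutoffs of this function and passing to the limit gives

$$z^\top\Delta z\int h_{\mathcal A}(u)e^{-z^\top u}du=0.$$

The integral is positive and $z$ ranges over an open set, so $\Delta=0$.

(ii) Put $u_0=0$ and define $c_{jk}$ by $c_{jk}^\top u=u_j-u_k$. Take a point where $u_j=u_k$ exceeds every other utility. Near it, $h_j$ is a constant plus a positive multiple of $1\{c_{jk}^\top u>0\}$, almost everywhere. Hence $c_{jk}^\top\Delta c_{jk}=0$ for all $0\le j<k\le J$, which forces $\Delta=0$.

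(iii) Choose $J(J+1)/2$ test functions whose pairings with $\operatorname{tr}(\Delta\nabla^2h^1)$ determine $\Delta$. For the mixture, the determinant of the corresponding linear map is a polynomial in $t$ that is nonzero at $t=1$. ∎

**Lemma B.2.** *Let Assumptions 2.1, 2.3 and 2.4 hold. Then $\sup_D|\widehat p-p|=o_P(1)$. For each $a\in L^2(D;\mathbb R^A)$,*

$$\int_Da^\top(\widehat p-p)=\mathbb P_n\big[(a/f)^\top(Y-p)\big]+o_P(n^{-1/2}).$$

*Also, $\widehat a=[\int_Dab^\top](\mathbb P_nbb^\top)^{-1}b$ satisfies $\mathbb P_n|\widehat a-a/f|^2=o_P(1)$.*

*Proof.* It suffices to treat one coordinate. Put $k=\lceil\log n\rceil$ and take $b$ orthonormal in $L^2(P_X)$. The estimators do not depend on the choice of basis.

Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup_D|\nabla q|\le C_Dk^2\sup_D|q|$ for polynomials $q$ of degree at most $k$. So $|q|$ exceeds half its maximum on a copy of $D$ shrunk toward the maximizer by a factor of order $k^{-2}$. This gives $\sup_D|q|\lesssim k^J\|q\|_{L^2(P_X)}$, and hence $\sup_D|b|\lesssim k^J$.

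With $\widehat Q=\mathbb P_nbb^\top$, second-moment bounds give

$$|\widehat Q-I|=O_P(k^{2J}n^{-1/2}),\qquad|\mathbb P_nb(Y-p)|=O_P(k^Jn^{-1/2}).$$

Since $p$ is entire, Cauchy's estimate for $t\mapsto p(tx)$ on $|t|=e^2$ shows that its Taylor polynomial of degree $k$ has error $O(n^{-2})$ on $D$. Least squares reproduces that polynomial. Therefore, uniformly on $D$,

$$\widehat p-p=b^\top\widehat Q^{-1}\mathbb P_nb(Y-p)+O_P(k^{2J}n^{-2})=b^\top\mathbb P_nb(Y-p)+O_P(k^{4J}/n).$$

This proves uniform consistency.

Let $a_n=(\int_Dab)^\top b$. This is the $L^2(P_X)$ projection of $a/f$ on the polynomials of degree at most $k$, so $a_n\to a/f$ in $L^2(P_X)$. Integrating the last display against $a$ gives $\mathbb P_na_n(Y-p)+o_P(n^{-1/2})$. Since $E[Y-p\mid X]=0$, Chebyshev's inequality allows $a_n$ to be replaced by $a/f$. Finally, $\sup_D|\widehat a-a_n|=o_P(1)$, and $\mathbb P_n(a_n-a/f)^2=o_P(1)$ by Markov's inequality. ∎

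**Lemma B.3.** *Let $S\subset\mathbb R^J$ be compact, with a complement that has no bounded component. Let $\mu$ be a finite signed measure on $S$ such that $\int\mathcal Gg\,d\mu=0$ for every bounded homogeneous $g$. Then $\mu=L_{\theta_0}^*\psi$ for some $\psi\in L^1(\mathbb R^J)$ that vanishes outside $S$. If $\mu$ has an $L^2$ density, then $\psi\in H^2$.*

*Proof.* The change of variables $x\mapsto\Sigma_0^{-1/2}(x+m_0)$ reduces the problem to $m_0=0$ and $\Sigma_0=I$. Put $w(x)=e^{|x|^2/2}$ and $\mathcal D=\operatorname{div}(w\nabla\,\cdot\,)$. Then $L_{\theta_0}=w^{-1}\mathcal D$ and $L_{\theta_0}^*(wu)=\mathcal Du$.

Three standard facts about this elliptic operator are used.

- If $B$ is a ball containing $S$ in its interior, the Dirichlet Green function gives a solution $u\in L^1(B)$ of $\mathcal Du=\mu$. It is smooth up to the boundary away from $S$, and vanishes on $\partial B$.
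- Distributional solutions of $\mathcal Du=0$ are real analytic, because the coefficients are (Hörmander, 1990, Theorem 8.6.1).
- If $\mathcal Du\in L^2_{\rm loc}$, then $u\in H^2_{\rm loc}$.

Take $B=B_r$ and extend $u$ by zero. With $\sigma$ the surface measure on $\partial B$ and $\partial_n$ the outward normal derivative, Green's formula gives

$$\mathcal Du=\mu-w\,(\partial_nu)\,\sigma\quad\text{on }\mathbb R^J.\tag{B.1}$$

Both sides have compact support, so they may be applied to the smooth function $\mathcal Gg$. Use (A.1), the hypothesis on $\mu$, and the fact that $w$ is constant on $\partial B$. This yields

$$\int_{\partial B}\mathcal Gg\;\partial_nu\,d\sigma=0.\tag{B.2}$$

For a unit vector $y$, polar coordinates give $\mathcal Gg(ry)=\int_{|z|=1}\kappa(y^\top z)\,g(z)\,dz$, where

$$\kappa(t)=(2\pi)^{-J/2}\int_0^\infty e^{-(r^2+s^2)/2+rst}s^{J-1}ds=\sum_{i\ge0}\kappa_it^i.$$

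Every $\kappa_i$ is strictly positive, and their sum is finite. Choose the homogeneous $g$ with $g(z)=\partial_nu(rz)$ on the unit sphere. Then (B.2) becomes

$$\sum_{i\ge0}\kappa_i\,\Big|\int_{|z|=1}g(z)\,z^{\otimes i}\,dz\Big|^2=0.$$

So $g$ is orthogonal to every polynomial on the sphere, and $\partial_nu=0$.

Equation (B.1) now reads $\mathcal Du=\mu$ on all of $\mathbb R^J$. Thus $u$ is analytic outside $S$ and vanishes outside $B$. Every component of the complement of $S$ is unbounded, so $u$ vanishes on all of them. Take $\psi=wu$. The $H^2$ claim follows from the third fact. ∎

**Lemma B.4.** *Suppose $\widehat g(\theta)=\widehat g(\theta_0)+\widehat G(\theta-\theta_0)$, where $\widehat G\to_PG$ and $G$ has full column rank. Suppose also that $\sqrt n\,\widehat g(\theta_0)\Rightarrow N(0,\Omega)$ and $\widehat\Omega\to_P\Omega$, with $\Omega$ positive definite. Under Assumption 2.5, conclusions (i)–(iii) of Theorem 2.4 hold with $V=(G^\top\Omega^{-1}G)^{-1}$.*

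*Proof.* Put $\widehat V=(\widehat G^\top\widehat\Omega^{-1}\widehat G)^{-1}$ and $\widehat\theta=\theta_0-\widehat V\widehat G^\top\widehat\Omega^{-1}\widehat g(\theta_0)$. Then $\sqrt n(\widehat\theta-\theta_0)\Rightarrow N(0,V)$. Completing the square shows that $s=\sqrt n(\theta-\widehat\theta)$ has quasi-posterior density proportional to

$$\pi(\widehat\theta+s/\sqrt n)\exp\{-s^\top\widehat V^{-1}s/2\}.$$

Along any subsequence on which $(\widehat\theta,\widehat V)$ converges almost surely, dominated convergence shows that the normalized density tends to the $N(0,V)$ density in $L^1((1+|s|)\,ds)$. The convergence therefore holds in probability. It gives $\widetilde\theta_n=\widehat\theta+o_P(n^{-1/2})$, and so (i) and (ii). The marginal quantiles of $s$ converge to those of $N(0,V)$, which gives (iii). ∎
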